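\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Sn}{\operatorname{Sn}}

\title{Dynkin ghost games with a common reward\\ and general consolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players, each unsure whether the other exists, compete for a common reward by stopping first, and a forestalled player receives a consolation. Ekstr\"om and Wang constructed an equilibrium for symmetric payoffs when the consolation is a martingale. We remove this hypothesis. We work with continuous payoffs of class (D) that vanish at infinity, in a filtration whose martingales are continuous, and under an ordering condition on the players which covers the symmetric case of Ekstr\"om and Wang and also permits unequal consolations. We construct an equilibrium from the unique solution of a variational inequality, compute that solution by iterated optimal stopping with an explicit error bound, and prove that all Nash equilibria have the same values. For equal consolations the construction extends to any number of players. An example shows that with different rewards the equilibrium values can be non-unique on an open set of parameters.
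\end{abstract}

\section{Introduction}

An investor who has spotted an opportunity can rarely tell whether anybody else has spotted it too. Waiting improves the terms of the investment, but it also gives a rival, if there is one, time to move first. \emph{Dynkin ghost games} describe this trade-off. They are due to De Angelis and Ekstr\"om \cite{DE}, and Ekstr\"om and Wang \cite{EW} added a \emph{consolation}: a forestalled player is left with a single-player stopping problem with a smaller payoff.

Let $V^g$ and $V^h$ be the single-player values of the reward $g$ and of the consolation $h\le g$, and let $p_i$ be the probability that Player~$i$ has a competitor. The general construction in \cite[Theorem 4.2]{EW} concerns symmetric payoffs with $p_1\le p_2$. It requires $e^{-rt}V^h(X_t)$ to be a martingale up to the optimal stopping time for $g$, and it gives Player~1 the value
\begin{equation}\label{old}
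(1-p_1)V^g+p_1V^h .
\end{equation}
Without the martingale condition, \cite{EW} offers a verification theorem, whose input has to be guessed, and a solution for a call payoff on a geometric Brownian motion. Remark 5.3 of that paper asks for a variational inequality that determines the equilibrium values uniquely.

In this article we remove the martingale condition. We assume that the players have a \textbf{common reward}, that the payoffs are continuous and integrable as in Assumption~\ref{ass}, and that the ordering condition \eqref{order} holds. The latter is satisfied, for instance, if $p_1\le p_2$, $p_1<1$ and the consolations satisfy $h_2\le h_1$. Neither a one-dimensional state nor a Markov property is needed. Under these assumptions we obtain the following.
\begin{itemize}
\item[(i)] A scalar \textbf{variational inequality}, formulated in terms of Snell envelopes, has exactly one solution. This solution yields a Nash equilibrium, and $n$ successive optimal stopping problems give its values with error at most $p_1V^g/n$. Formula \eqref{old} is correct if and only if the martingale condition holds.
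\item[(ii)] The equilibrium values are \textbf{unique} among all Nash equilibria in randomised stopping times. If $h_1$ is continuous and $h_1<g$ wherever $g>0$, the strategies are unique as well, before the single-player optimal time.
\end{itemize}
For equal consolations we also construct an equilibrium with any number of potential competitors. Finally, we give a game with different rewards which has two pairs of equilibrium values on an open set of parameters. Thus the question in \cite{EW} has a positive answer for a common reward under \eqref{order}, whereas no uniquely solvable problem can describe all equilibrium values in the full model.

\subsection{Literature review}

The closest works are \cite{DE} and \cite{EW}. From them we take the model and the idea of reflecting a belief process in a boundary. It is observed in \cite[Section 3.1]{DE} that $(1-p_1)V^g$ is a safety level in the game without consolation; see also the discussion in \cite{EMO}, and \cite{Si} for the role of safety levels in static contests. Our starting point is that the safety level remains the equilibrium value of Player~1 for general consolation, although it is then the value of a non-trivial zero-sum game.

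Min-max variational inequalities for zero-sum games between a stopper and a singular controller are studied in \cite{HSZ} and \cite{BDI}. For zero-sum Dynkin games with asymmetric information, \cite{DMP} proves the existence of a value and \cite{DPS} gives martingale conditions for optimality. Snell envelopes are used to construct mixed equilibria of complete-information timing games in \cite{St}. Among recent nonzero-sum results, \cite{CO} constructs families of symmetric equilibria in preemption games with a known number of players and no consolation, and \cite{CP} treats an exit game with private exit values. Our proofs use only the classical theory of optimal stopping \cite{EK} and stochastic calculus.

\subsection{Preview}

Section~\ref{sec2} sets up the game. In Section~\ref{sec3} we solve the variational inequality (Theorem~\ref{vi}) and study the associated reflected process. Section~\ref{sec4} contains the equilibrium (Theorem~\ref{main}), the uniqueness result (Theorem~\ref{unique}) and the extension to several players (Theorem~\ref{many}). The example with different rewards is in Section~\ref{sec5}.

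\section{Problem formulation}\label{sec2}

Let $(\Omega,\F,(\F_t)_{t\ge0},\mathbb P)$ satisfy the usual conditions, with $\F_0$ trivial, and write $\E_\sigma=\E[\,\cdot\,|\F_\sigma]$. Stopping times may be infinite. Let $\cC$ be the set of non-negative continuous adapted processes of class (D) that tend to $0$ as $t\to\infty$; they are given the value $0$ at $t=\infty$. The Snell envelope of $Y$ is denoted by
\[\Sn(Y)_t:=\operatorname*{ess\,sup}_{\tau\ge t}\E_t[Y_\tau].\]
The first player to stop receives $G$, and Player~$i$ receives $H^i$ at the moment of being forestalled. The following is in force throughout Sections~\ref{sec2}--\ref{sec4}.

\begin{ass}\label{ass}
Every martingale is continuous, $G,H^1,H^2\in\cC$, and $H^i=\Sn(G\wedge H^i)$ for $i=1,2$.
\end{ass}

The last condition holds whenever $H^i$ is the Snell envelope of a process dominated by $G$.

We use the following facts from \cite{EK}. The Snell envelope of a c\`adl\`ag process of class (D) is the smallest c\`adl\`ag supermartingale dominating it, and it is of class (D). If $Y\in\cC$ and all martingales are continuous, then $\Sn(Y)\in\cC$, and $\Sn(Y)$ is a martingale from any stopping time $\sigma$ until $\inf\{t\ge\sigma:\Sn(Y)_t=Y_t\}$. Put
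\[V:=\Sn(G),\qquad T:=\inf\{t\ge0:V_t=G_t\},\qquad R^i:=G-H^i,\]
and let $A^i$ be the continuous non-decreasing process with $A^i_0=0$ for which $H^i+A^i$ is a uniformly integrable martingale. Note that $H^i\le V$, and that $A^i$ is constant from any stopping time until the next time at which $R^i\ge0$.

\begin{rem}\label{markov}
In the Markovian model of \cite{EW} with $g_1=g_2=g$, one has $G_t=e^{-rt}g(X_t)$ and $H^i_t=e^{-rt}V^{h_i}(X_t)$, where $0\le h_i\le g$, $V^f(x):=\sup_\tau\E_x[e^{-r\tau}f(X_\tau)]$, and $X$ is a continuous strong Markov process. The continuity of martingales in the augmented filtration of $X$ is classical. Indeed, by the strong Markov property the martingale closed by a bounded product $f_1(X_{t_1})\cdots f_n(X_{t_n})$ is a Borel function of $(t,X_t,X_{t_1\wedge t},\dots,X_{t_n\wedge t})$. It is therefore predictable, hence continuous, and Doob's inequality gives the general case.
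\end{rem}

Player~$i$ has a competitor with probability $p_i\in(0,1]$, independently of the filtration, and Player~2 wins ties. Let $\A$ be the set of adapted, right-continuous, non-decreasing processes $\Gamma$ with values in $[0,1]$ and $\Gamma_{0-}=0$. A player using $\Gamma^i\in\A$ privately draws $a$ uniformly from $(0,1)$ and stops at $\gamma_i(a):=\inf\{t\ge0:\Gamma^i_t>a\}$. Thus
\[S^i_t:=1-p_i\Gamma^{3-i}_t\]
is the conditional probability that no competitor of Player~$i$ has stopped by time $t$. As in \cite[Lemma 2.5 and Proposition 2.6]{EW}, the payoffs from a stopping time $\tau$ are
\[J_1(\tau,\Gamma^2)=\E\Big[S^1_\tau G_\tau-\int_{[0,\tau]}H^1\,dS^1\Big],\qquad
J_2(\Gamma^1,\tau)=\E\Big[S^2_{\tau-}G_\tau-\int_{[0,\tau)}H^2\,dS^2\Big],\]
and $J_i(\Gamma^1,\Gamma^2)$ is obtained by taking $\tau=\gamma_i(a)$ and integrating over $a$.

\begin{definition}
A pair $(\Gamma^1,\Gamma^2)\in\A^2$ is a Nash equilibrium if $\Gamma^1$ maximises $J_1(\cdot,\Gamma^2)$ and $\Gamma^2$ maximises $J_2(\Gamma^1,\cdot)$ over $\A$. Its values are $J_i(\Gamma^1,\Gamma^2)$, $i=1,2$.
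\end{definition}

It is convenient to measure payoffs in excess of the consolation.

\begin{lem}\label{parts}
Let $S\ge0$ be bounded, adapted, right-continuous and non-increasing, and let $\sigma\le\tau$ be stopping times. For every non-negative right-continuous supermartingale $Y$,
\begin{equation}\label{super}
\E_\sigma\Big[S_\tau Y_\tau-\int_{(\sigma,\tau]}Y\,dS\Big]\le S_\sigma Y_\sigma .
\end{equation}
Moreover,
\begin{equation}\label{excess}
\E_\sigma\Big[S_\tau G_\tau-\int_{(\sigma,\tau]}H^i\,dS\Big]=S_\sigma H^i_\sigma+\E_\sigma\Big[S_\tau R^i_\tau-\int_\sigma^\tau S\,dA^i\Big].
\end{equation}
In particular,
\begin{equation}\label{J}
\begin{aligned}
J_1(\tau,\Gamma^2)&=H^1_0+\E\Big[S^1_\tau R^1_\tau-\int_0^\tau S^1\,dA^1\Big],\\
J_2(\Gamma^1,\tau)&=H^2_0+\E\Big[S^2_{\tau-}R^2_\tau-\int_0^\tau S^2\,dA^2\Big].
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
With $\sigma(a):=\inf\{t\ge\sigma:S_t\le a\}$ we have
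\[S_\tau Y_\tau-\int_{(\sigma,\tau]}Y\,dS=\int_0^{S_\sigma}Y_{\tau\wedge\sigma(a)}\,da,\qquad
\int_\sigma^\tau S\,dA^i=\int_0^{S_\sigma}(A^i_{\tau\wedge\sigma(a)}-A^i_\sigma)\,da.\]
Optional sampling for $Y$ and for $H^i+A^i$ gives \eqref{super} and \eqref{excess}. Accounting for the jumps of $S^i$ at $0$ and at $\tau$ gives \eqref{J}.
\end{proof}

\section{A variational inequality}\label{sec3}

Only the payoffs of Player~1 enter this section, and we write $H,A,R$ for $H^1,A^1,R^1$.

Suppose that Player~1 assigns probability $\pi$ to competition, and that the competitor tries to minimise her payoff. Put $z=1/(1-\pi)$ and let $w$ be $z$ times her value. She can stop and collect $zG$, while the competitor can lower $z$ towards $1$, paying her $H$ per unit. In a smooth Markovian model with generator $\mathcal L$, this suggests
\begin{equation}\label{pde}
\max\Big\{\partial_zw-V^{h_1},\ \min\big\{(r-\mathcal L)w,\ w-zg\big\}\Big\}=0,\qquad w(x,1)=V^g(x),
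\end{equation}
with $w$ excessive in $x$ and non-decreasing in $z$. The next definition states these conditions without derivatives, and it is the only sense in which \eqref{pde} is used.

\begin{definition}\label{sol}
A family $(w(z))_{z\ge1}$ in $\cC$ \emph{solves the variational inequality} if, outside a single null set,
\begin{itemize}
\item[(i)] $w(1)=V$ and $0\le w(z')-w(z)\le(z'-z)H$ for $z\le z'$;
\item[(ii)] $w(z)=\Sn(w(z)\wedge zG)$ for all $z$;
\item[(iii)] for each $t$, the function $z\mapsto w_t(z)-zH_t$ is constant on every interval on which $w_t(z)<zG_t$.
\end{itemize}
\end{definition}

By (ii), $w(z)$ is a supermartingale, and it is a martingale as long as it exceeds $zG$.

\begin{theorem}\label{vi}
The variational inequality has exactly one solution $w$, and $zH\le w(z)\le zV$. For $\delta>0$ let $z_k:=1+k\delta$ and
\begin{equation}\label{scheme}
w^{\delta,0}:=V,\qquad w^{\delta,k}:=\Sn\big((w^{\delta,k-1}+\delta H)\wedge z_kG\big).
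\end{equation}
Then, for all $k\ge0$,
\begin{equation}\label{error}
w(z_k)\le w^{\delta,k}\le w(z_k)+\delta V.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Comparison.} Let $Y^0=V,Y^1,Y^2,\dots$ be supermartingales in $\cC$ such that
\begin{equation}\label{sandwich}
(Y^{k-1}+\delta H)\wedge z_{k-1}G\ \le\ Y^k\ \le\ \Sn\big((Y^{k-1}+\delta H)\wedge z_kG\big).
\end{equation}
We claim that $Y^k\le w^{\delta,k}\le Y^k+\delta V$. The first inequality follows by induction from the monotonicity of $\Sn$. If the second holds for $k-1$, then $G\le V$ gives
\[(w^{\delta,k-1}+\delta H)\wedge z_kG\le\big((Y^{k-1}+\delta H)\wedge z_{k-1}G\big)+\delta V\le Y^k+\delta V.\]
The right-hand side is a supermartingale, so it dominates $w^{\delta,k}$.

\emph{Uniqueness.} Let $w$ be a solution and $Y^k=w(z_k)$. The upper bound in \eqref{sandwich} follows from (i) and (ii). For the lower bound, suppose that $w_t(z_k)<z_{k-1}G_t$. Then $w_t(z)<zG_t$ on $[z_{k-1},z_k]$ by (i), and (iii) gives $Y^k_t=Y^{k-1}_t+\delta H_t$. Hence \eqref{error} holds for every solution. Taking $\delta=(z-1)/k$ and letting $k\to\infty$ determines $w(z)$.

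\emph{Existence.} The obstacle in \eqref{scheme} is at most $w^{\delta,k}\wedge z_kG$, so
\begin{equation}\label{self}
w^{\delta,k}=\Sn(w^{\delta,k}\wedge z_kG),
\end{equation}
which is also true for $k=0$. By \eqref{self} for $k-1$, and since $w^{\delta,k-1}+\delta H$ is a supermartingale,
\begin{equation}\label{step}
w^{\delta,k-1}\le w^{\delta,k}\le w^{\delta,k-1}+\delta H.
\end{equation}
Induction and Assumption~\ref{ass} give $w^{\delta,k}\ge z_k\Sn(H\wedge G)=z_kH$.

The sequence $Y^k=w^{\delta/2,2k}$ satisfies \eqref{sandwich}. The upper bound follows from \eqref{step}, and the lower bound follows by using twice that a Snell envelope dominates its obstacle. Therefore
\[0\le w^{\delta,k}-w^{\delta/2,2k}\le\delta V.\]
Along $\delta=2^{-n}$ the scheme thus converges at each dyadic $z$ to a limit $w(z)$, with error at most $2\delta V$. Since $V$ has bounded paths, $w(z)$ is continuous. By \eqref{step}, property (i) holds for dyadic arguments, and it allows us to extend $w$ continuously to all $z\ge1$. We have $zH\le w(z)\le zV$, so $w(z)\in\cC$. Since $|Y-Y'|\le\varepsilon V$ implies $|\Sn(Y)-\Sn(Y')|\le\varepsilon V$, property (ii) follows from \eqref{self}.

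Finally, fix a path and a time $t$, and suppose that $w_t(z)<zG_t$ on a compact interval with dyadic endpoints. For small $\delta$ we have $w^{\delta,k}_t<z_kG_t$ at all grid points of the interval. As $w^{\delta,k}$ dominates its obstacle, \eqref{step} forces $w^{\delta,k}_t=w^{\delta,k-1}_t+\delta H_t$ there. Summing over $k$ and letting $\delta\to0$ proves (iii).
\end{proof}

Put $v(z):=w(z)-zH$. This process is non-negative and non-increasing in $z$, with $|v(z')-v(z)|\le|z'-z|H$. Define the \emph{boundary}
\[\beta_t:=\inf\{z\ge1:v_t(z)\le zR_t\}\in[1,\infty],\qquad b_t:=1-1/\beta_t\in[0,1].\]

\begin{lem}\label{boundary}
We have $v_t(z)>zR_t$ for $z<\beta_t$. If $\beta_t<\infty$, then $R_t\ge0$ and $v_t(z)=\beta_tR_t$ for all $z\ge\beta_t$. The paths of $\beta$ are lower semi-continuous, and $\beta_t=1$ if and only if $V_t=G_t$.
\end{lem}

\begin{proof}
Let $\beta_t<\infty$. Continuity in $z$ and $v(1)=V-H\ge R$ give $v_t(\beta_t)=\beta_tR_t$, so $R_t\ge0$. If $R_t=0$, then $v_t$ vanishes on $[\beta_t,\infty)$, being non-negative and non-increasing. If $R_t>0$, then $v_t(z)\le\beta_tR_t<zR_t$ for $z>\beta_t$, and (iii) shows that $v_t$ is constant there. It follows that $\{t:\beta_t\le z\}=\{t:v_t(z)\le zR_t\}$, which is closed. The remaining claims are immediate.
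\end{proof}

Given a stopping time $\sigma$ and a bounded $\F_\sigma$-measurable $\xi\ge1$, define the \emph{reflected process started from $(\sigma,\xi)$} by
\[Z_{\sigma-}:=\xi,\qquad Z_t:=\xi\wedge\inf_{\sigma\le s\le t}\beta_s\quad(t\ge\sigma),\]
and put $T_\sigma:=\inf\{t\ge\sigma:V_t=G_t\}$. By lower semi-continuity the infimum is attained, and $Z$ is adapted and right-continuous. The measure $dZ$ includes a possible jump at $\sigma$.

\begin{proposition}\label{reflect}
The reflected process has the following properties.
\begin{itemize}
\item[(a)] We have $v_t(Z_t)\ge Z_tR_t$, with equality on the support of $dZ$ and at $T_\sigma$. The process $v_t(Z_t)$ is continuous and starts from $v_\sigma(\xi)$. If $Z$ jumps at $t>\sigma$, then $R_t=v_t(Z_t)=0$.
\item[(b)] The process $L_t:=v_t(Z_t)-\int_\sigma^tZ\,dA$ is a supermartingale of class (D) on $[\sigma,\infty]$ and a martingale on $[\sigma,T_\sigma]$.
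\item[(c)] If $\tilde Z$ is adapted, right-continuous and non-increasing on $[\sigma,\infty)$ with $1\le\tilde Z\le\xi$, then there is a stopping time $\tau\ge\sigma$ such that
\[\E_\sigma\Big[\tilde Z_\tau R_\tau-\int_\sigma^\tau\tilde Z\,dA\Big]\ge v_\sigma(\xi).\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) The inequality holds because $Z\le\beta$. If $Z_t<\beta_t$, then $Z$ is constant near $t$ by lower semi-continuity. So $Z=\beta$ on the support of $dZ$, and also $Z=\beta=1$ at a finite $T_\sigma$; at infinity both sides of the inequality vanish. At a jump, $\beta_t=Z_t<Z_{t-}$, so $v_t(Z_{t-})=v_t(Z_t)=Z_tR_t$ by Lemma~\ref{boundary}. This gives the continuity and the initial value. If the jump is at $t>\sigma$, then taking left limits in the inequality gives $Z_tR_t\ge Z_{t-}R_t$, and thus $R_t=0$.

(b) For fixed $z$, the process $v(z)-zA=w(z)-z(H+A)$ is a supermartingale, and it is a martingale as long as $\beta>z$. Let $Z^+$ be $Z$ rounded up to the grid $\{z_k\}$, let $Z^-:=(Z^+-\delta)\vee1$, and define $L^\pm$ like $L$ with $Z^\pm$ in place of $Z$. The processes $Z^\pm$ are right-continuous and piecewise constant, with a bounded number of jumps.

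A jump time $t>\sigma$ of $Z^+$ belongs to the support of $dZ$, so $\beta_t\le Z^+_t$. By Lemma~\ref{boundary}, $L^+$ does not jump at $t$. Hence $L^+$ is a supermartingale. On $[\sigma,T_\sigma)$ we have $Z^-<\beta$, so there $L^-$ is a martingale between the jumps of $Z^-$. Its jumps are non-negative because $v$ is non-increasing in $z$. Hence $L^-$ is a submartingale on $[\sigma,T_\sigma]$. All these processes are of class (D), and $|L^\pm-L|\le\delta(H+A_\infty)$. Let $\delta\to0$.

(c) Take $\tau:=T_\sigma\wedge\inf\{t\ge\sigma:Z_t<\tilde Z_t\}$. Then $\tilde Z\le Z$ on $[\sigma,\tau)$, and $Z_\tau\le\tilde Z_\tau$ if $\tau<\infty$. If $\tau<T_\sigma$, then $\tau$ is in the support of $dZ$, because $\tilde Z$ is non-increasing. By (a) we therefore always have $0\le v_\tau(Z_\tau)=Z_\tau R_\tau\le\tilde Z_\tau R_\tau$. The expectation in (c) is thus at least $\E_\sigma[L_\tau]=v_\sigma(\xi)$.
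\end{proof}

\section{Games with a common reward}\label{sec4}

Define
\[u(p):=(1-p)\,w_0\Big(\frac1{1-p}\Big),\qquad p\in[0,1).\]
By \eqref{error} with $\delta=p/(n(1-p))$, running $n$ steps of \eqref{scheme} gives $u(p)$ with error at most $pV_0/n$.

In the two-player game we assume that $p_1<1$ and that, for some $\lambda>0$,
\begin{equation}\label{order}
R^1\le\lambda R^2\ \text{ on }\{R^1\ge0\},\qquad 1-p_2\le(1-p_1)^\lambda .
\end{equation}
This says that Player~1 is the one less threatened by preemption. It holds with $\lambda=1$ if $H^2\le H^1$ and $p_1\le p_2$, and in particular in the symmetric games of \cite[Section 4]{EW}. Put $\kappa:=R^1/R^2$ on $\{R^1>0\}$ and $\kappa:=0$ elsewhere, so that $0\le\kappa\le\lambda$.

\subsection{Construction of an equilibrium}

Let $\bar z:=1/(1-p_1)$, let $Z$ be the reflected process started from $(0,\bar z)$, and let $\Lambda^c$ be the continuous part of $-\log Z$, with $\Lambda^c_0=0$. Player~2 will stop in such a way that $S^1=Z/\bar z$, which holds Player~1 to her safety level. The stopping rate of Player~1 is then scaled by $\kappa$, so that both players suffer the same expected loss from preemption.

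\begin{theorem}\label{main}
Assume that $p_1<1$ and that \eqref{order} holds. Let $Q_t:=\exp(-\int_0^t\kappa\,d\Lambda^c)$ and
\[\Gamma^2_t:=\frac{p_1-p_1\wedge\inf_{s\le t}b_s}{p_1(1-p_1\wedge\inf_{s\le t}b_s)},\qquad
\Gamma^1_t:=\begin{cases}(1-Q_t)/p_2,&t<T,\\ 1,&t\ge T.\end{cases}\]
Then $(\Gamma^1,\Gamma^2)$ is a Nash equilibrium with values $u(p_1)$ and $\max\{u(p_1),G_0\}$. Moreover, with $\tau_q:=\inf\{t\ge0:b_t\le q\}$,
\begin{equation}\label{repr}
u(p_1)=\min_{\Gamma\in\A}\sup_\tau J_1(\tau,\Gamma)=(1-p_1)\Big(V_0+\int_0^{p_1}\frac{\E[H^1_{\tau_q}]}{(1-q)^2}\,dq\Big).
\end{equation}
\end{theorem}

\begin{proof}
The definition of $\Gamma^2$ means that $S^1=Z/\bar z$, so $\Gamma^2\in\A$, and $\Gamma^2_T=1$ if $T<\infty$. Since $Q\ge\bar z^{-\lambda}\ge1-p_2$, also $\Gamma^1\in\A$. For both players, $\gamma_i(a)\le T$, and $\gamma_i(a)$ either equals $T$ or lies in the support of $dZ$.

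\emph{Player 1.} By \eqref{J} and Proposition~\ref{reflect}(a),(b), every stopping time $\tau$ satisfies
\[J_1(\tau,\Gamma^2)\le H^1_0+\E[L_\tau]/\bar z\le H^1_0+v_0(\bar z)/\bar z=u(p_1),\]
with equality for $\tau=\gamma_1(a)$ and for $\tau=T$. So $\Gamma^1$ is a best response. Proposition~\ref{reflect}(c), applied to $\tilde Z=\bar z(1-p_1\Gamma)$, gives the first equality in \eqref{repr}. For the second, write
\[u(p_1)=J_1(T,\Gamma^2)=(1-p_1)\Big(V_0-\E\int_{[0,T]}H^1\,dZ\Big)\]
and integrate over the levels $z=1/(1-q)$ of $Z$.

\emph{Player 2.} Let $U:=H^1+v(Z)/Z$. Then $G\le U\le V$, and $U=G$ at $T$ and on the support of $dZ$. The process $v(Z)$ is continuous and vanishes at the jumps of $Z$ after time $0$. Hence $U$ is continuous, and integration by parts gives
\[dU=R^1\,d\Lambda^c+\frac{dL}{Z_-}+d(H^1+A^1).\]
On the support of $d\Lambda^c$ we have $\kappa(U-H^2)=\kappa R^2=R^1$. Consequently
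\[\hat L:=Q(U-H^2)-\int_0^\cdot Q\,dA^2\]
is a local martingale on $[0,T]$. It is a uniformly integrable martingale there, since $|\hat L|\le V+A^2_\infty$. For $\tau\le T$ we have $S^2_{\tau-}=Q_\tau$, so \eqref{J} gives
\[J_2(\Gamma^1,\tau)\le H^2_0+\E[\hat L_\tau]=U_0,\]
with equality for $\tau=\gamma_2(a)$. Waiting beyond $T$ does not help: given $\F_T$, it yields at most
\[S^2_TV_T+(S^2_{T-}-S^2_T)H^2_T\le S^2_{T-}G_T\]
from time $T$ on. So $\Gamma^2$ is a best response, with value $U_0$.

If $\bar z\le\beta_0$, then $U_0=u(p_1)\ge G_0$. Otherwise $U_0=G_0\ge u(p_1)$ by Lemma~\ref{boundary}.
\end{proof}

The difference from \eqref{old} can be written down exactly.

\begin{cor}\label{sharp}
In the setting of Theorem~\ref{main},
\[u(p_1)=(1-p_1)V_0+p_1H^1_0-p_1\E\int_0^T(1-\Gamma^2_t)\,dA^1_t .\]
The last term vanishes if and only if $H^1$ is a martingale on $[0,T]$.
\end{cor}

\begin{proof}
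Take $\tau=T$ in \eqref{J}, and use $\E[R^1_T]=V_0-H^1_0+\E[A^1_T]$ and $S^1=1-p_1+p_1(1-\Gamma^2)$. For the last claim, note that $Z>1$, and so $\Gamma^2<1$, on $[0,T)$.
\end{proof}

\begin{rem}
If $H^1=H^2=H$ is a martingale on $[0,T]$, then Proposition~\ref{reflect}(b) gives $v(z)=V-H$ on $[0,T]$. Before $T$ we then have $b=(V-G)/(V-H)$ where $G\ge H$, $b=1$ elsewhere, and $Q=Z/Z_0$. These are the strategies of \cite[Theorem 4.2]{EW}.

In \cite{EW}, uniform integrability is needed only up to the optimal time $T$. Theorem~\ref{main} yields an equilibrium in that case too. One applies it to $G_{t\wedge T}e^{-(t-T)^+}$ and $H^i_{t\wedge T}e^{-(t-T)^+}$. The resulting strategies stop by time $T$, and waiting longer is unprofitable in the original game, because $V$ is a supermartingale with $V\ge G$ and $V_T=G_T\ge H^i_T$.
\end{rem}

\begin{rem}
In the Markovian model, \eqref{scheme} reads $w^{\delta,k}_t=e^{-rt}f_k(X_t)$, where $f_0=V^g$ and $f_k$ is the single-player value of $\min\{f_{k-1}+\delta V^{h_1},z_kg\}$. Thus $b_t=b(X_t)$ for a function $b$ that does not depend on the starting point, on $p_1$ and $p_2$, or on $h_2$. At points with $0<b(x)<1$, \eqref{repr} becomes an integral equation for the boundary:
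\[\frac{g(x)}{1-b(x)}=V^g(x)+\int_0^{b(x)}\frac{\E_x[e^{-r\tau_q}V^{h_1}(X_{\tau_q})]}{(1-q)^2}\,dq.\]
\end{rem}

\subsection{Uniqueness}

We now consider an arbitrary equilibrium. No Markov structure or continuity of the strategies is assumed.

\begin{theorem}\label{unique}
Assume that $p_1<1$ and that \eqref{order} holds. Then every Nash equilibrium has the values $u(p_1)$ and $\max\{u(p_1),G_0\}$.

If in addition $H^1=\Sn(h)$ for some $h\in\cC$ with $h\le G$ and $h<G$ on $\{G>0\}$, then every Nash equilibrium coincides on $[0,T)$ with the one in Theorem~\ref{main}.
\end{theorem}

In particular the values do not depend on $p_2$ within the range \eqref{order}, as was argued informally for symmetric games in \cite[Section 4.2]{EW}.

\begin{proof}
Let $(\Gamma^1,\Gamma^2)$ be a Nash equilibrium and $\zeta_i:=\inf\{t:\Gamma^i_t=1\}$. We view $d\Gamma^i$ as a probability measure on $[0,\infty]$ by placing the missing mass at infinity. Write the Snell envelope of $S^iR^i-\int_0^\cdot S^i\,dA^i$ as $M^i-C^i$, with $M^i$ a uniformly integrable martingale and $C^i$ non-decreasing, $C^i_0=0$. Put
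\[m^i:=M^i+\int_0^\cdot S^i\,dA^i,\qquad
y^i_t:=m^i_t-C^i_t=\operatorname*{ess\,sup}_{\tau\ge t}\E_t\Big[S^i_\tau R^i_\tau-\int_t^\tau S^i\,dA^i\Big].\]
The process $m^i$ is continuous. On $\{S^i>0\}$, the continuation value of Player~$i$ is $U^i:=H^i+y^i/S^i$. Stopping as soon as $R^i\ge0$, and using Lemma~\ref{parts} with $Y=V$, we find
\[S^i(R^i)^+\le y^i\le S^i(V-H^i).\]
Taking left limits gives $m^i_t-C^i_{t-}\ge S^i_{t-}R^i_t$ for $t>0$.

By \eqref{J}, the best-response values are $H^1_0+m^1_0$ and $H^2_0+\max\{R^2_0,m^2_0\}$; Player~2 approaches $m^2_0$ by using times $\tau+\varepsilon$. Since $\E[M^i_{\gamma_i(a)}]=m^i_0$ and both players attain these values,
\begin{equation}\label{opt}
m^1=S^1R^1\ \ d\Gamma^1\text{-a.e.},\qquad m^2\le S^2_-R^2\ \ d\Gamma^2\text{-a.e.},\qquad m^2_t\ge S^2_{t-}R^2_t\ \text{ if }\Gamma^2_t<1.
\end{equation}
As $C^i$ is non-decreasing, it follows that
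\begin{equation}\label{C}
C^1_t=0\ \text{ if }\Gamma^1_{t-}<1,\qquad C^2_t=0\ \text{ if }\Gamma^2_t<1.
\end{equation}
By \eqref{opt} and \eqref{order} we also have $R^1\ge0$ and $R^2\ge0$, $d\Gamma^1$-a.e.

\medskip
\emph{Step 1: for $j=3-i$, we have $U^i\le U^j$ on $\{\Gamma^i<1,\ S^2>0\}$.}
By right-continuity it suffices to prove this at a fixed time $t$, on the stated event. Let $\rho:=\inf\{s>t:\Gamma^i_s>\Gamma^i_t\}$, and let $B$ be the Snell envelope of $G_{\cdot\wedge\rho}$. Since $S^j$ is constant on $[t,\rho)$, every stopping time $\tau\in[t,\rho]$ satisfies $m^j_\tau-C^j_t\ge S^j_tR^j_\tau$. Hence
\[y^j_t=\E_t\big[m^j_\tau-C^j_t-S^j_t(A^j_\tau-A^j_t)\big]\ge S^j_t\big(\E_t[G_\tau]-H^j_t\big),\]
and so $U^j_t\ge B_t$.

It remains to show that $U^i_t\le B_t$. By \eqref{C}, $y^i_t=\E_t[m^i_\rho-\int_t^\rho S^i\,dA^i]$. Either $\rho>t$ is an atom of $d\Gamma^i$, or $d\Gamma^i$ charges every interval $(\rho,\rho+\varepsilon)$.

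If $i=1$, then \eqref{opt} gives $m^1_\rho=S^1_\rho R^1_\rho$ in both cases, so by \eqref{excess}
\[S^1_tU^1_t=\E_t\Big[S^1_\rho G_\rho-\int_{(t,\rho]}H^1\,dS^1\Big].\]
Moreover $R^1_\rho\ge0$. From any time in $[t,\rho]$, the process $H^1$ is a martingale until $H^1\le G$, and this happens no later than $\rho$. Therefore $H^1\le B$ on $[t,\rho]$.

If $i=2$, then $m^2_\rho\le S^2_{\rho-}R^2_\rho$ in the first case and $m^2_\rho\le S^2_\rho R^2_\rho$ in the second. Since $H^2\le G$, $d\Gamma^1$-a.e., \eqref{excess} gives
\[S^2_tU^2_t\le\E_t\Big[S^2_\rho G_\rho-\int_{(t,\rho]}G\,dS^2\Big].\]
For both values of $i$, \eqref{super} with $Y=B$ now yields $U^i_t\le B_t$.

\medskip
\emph{Step 2: the following hold at finite times $t$.}
\begin{itemize}
\item[(a)] $m^1_t=S^1_tR^1_t$ for $d\Gamma^2$-a.e.\ $t$ with $\Gamma^1_{t-}<1$.
\item[(b)] If $\Delta\Gamma^1_t>0$ and $\Gamma^2_t<1$, then $R^i_t=m^i_t=0$ for $i=1,2$.
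\item[(c)] If $t>0$, $\Delta\Gamma^2_t>0$ and $\Gamma^1_{t-}<1$, then $m^1_t=0$.
\end{itemize}
For (a), if $\Delta\Gamma^1_t>0$ we use \eqref{opt} directly. Otherwise $\Gamma^1_t<1$ and $y^2_t\le m^2_t\le S^2_tR^2_t$. Then $U^1_t\le U^2_t=G_t$ by Step 1, and (a) follows from \eqref{C}.

In (b) we have $U^1_t=G_t$ and $R^1_t,R^2_t\ge0$. Step 1 gives $y^2_t\le S^2_tR^2_t$, which is also true when $S^2_t=0$. Thus
\[S^2_{t-}R^2_t\le m^2_t=y^2_t\le S^2_tR^2_t,\]
so $R^2_t=m^2_t=0$. Then $R^1_t=0$ by \eqref{order}, and $m^1_t=0$.

In (c), part (a) gives $S^1_{t-}R^1_t\le m^1_t=S^1_tR^1_t$. Since $m^1_t\ge0$, this forces $m^1_t=0$.

\medskip
\emph{Step 3: Player 1 is not the first to exhaust her randomisation.}
Let
\[\theta:=\zeta_2\wedge\inf\{t:m^1_t=0\}.\]
By Step 2, $\Gamma^1$ has no atoms in $[0,\theta\wedge\zeta_1)$, and $\Gamma^2$ has none there except possibly at $0$. On this interval $U^1=U^2=:U$ by Step 1, and $U=H^i+m^i/S^i$ by \eqref{C}. With $\Lambda^i:=-\log S^i$ we obtain
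\[dU=(U-H^i)\,d\Lambda^i+\frac{dM^i}{S^i}+d(H^i+A^i),\qquad i=1,2.\]
The two finite variation parts must agree. By \eqref{opt} and (a), both $d\Lambda^1$ and $d\Lambda^2$ are carried by $\{U=G\}$, where $R^1=m^1/S^1>0$. Hence
\begin{equation}\label{rates}
d\Lambda^2=\kappa\,d\Lambda^1\quad\text{on }(0,\theta\wedge\zeta_1).
\end{equation}
For finite $t\le\theta\wedge\zeta_1$ this gives $S^2_{t-}\ge(S^1_{t-})^\lambda$, and so, by \eqref{order},
\begin{equation}\label{budget}
\Gamma^2_{t-}<1\quad\Longrightarrow\quad\Gamma^1_{t-}<1 .
\end{equation}
If $\zeta_1<\theta$, then $\Gamma^1$ has an atom at $\zeta_1$ by \eqref{budget}, and (b) gives the contradiction $m^1_{\zeta_1}=0$. Thus $\theta\le\zeta_1$.

We deduce that
\begin{equation}\label{contact}
m^1_t=S^1_tR^1_t\quad\text{if $t<\theta$ is in the support of $d\Gamma^2$, or if $t=\theta=\zeta_2<\infty$.}
\end{equation}
If $t$ is an atom of $d\Gamma^2$, this follows from \eqref{budget} and (a). Otherwise both sides are continuous at $t$, and $t$ is a limit of times before $\theta$ at which the equality in (a) holds.

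\medskip
\emph{Step 4: the values.}
Put $\tilde Z:=\bar zS^1$. Fix a deterministic $\sigma\ge0$; if $\sigma>0$, we work on $\{\sigma<\theta\}$. We claim that
\begin{equation}\label{ident}
\bar z\,m^1_\sigma=v_\sigma(\tilde Z_{\sigma-}).
\end{equation}
The inequality $\ge$ follows from Proposition~\ref{reflect}(c) and $m^1\ge y^1$. For the converse, let $Z^*$ be the reflected process started from $(\sigma,\tilde Z_{\sigma-})$, and let
\[\tau:=\theta\wedge\inf\{t\ge\sigma:\tilde Z_t<Z^*_t\}.\]
We check that $\bar z\,m^1_\tau\le v_\tau(Z^*_\tau)$. This is clear if $m^1_\tau=0$. That covers the case $\tau=\infty$, in which $\zeta_1=\infty$ and $m^1_t=y^1_t\to0$. In the remaining case $\tau$ is one of the times in \eqref{contact}, with $R^1_\tau>0$ and $\tilde Z_\tau\le Z^*_\tau$ (recall that $\tilde Z=1$ at $\zeta_2$). Then
\[\bar z\,m^1_\tau=\tilde Z_\tau R^1_\tau\le Z^*_\tau R^1_\tau\le v_\tau(Z^*_\tau).\]
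Since $\tilde Z\ge Z^*$ on $[\sigma,\tau)$, Proposition~\ref{reflect}(b) gives
\[\bar z\,m^1_\sigma=\E_\sigma\Big[\bar z\,m^1_\tau-\int_\sigma^\tau\tilde Z\,dA^1\Big]\le\E_\sigma\Big[v_\tau(Z^*_\tau)-\int_\sigma^\tau Z^*\,dA^1\Big]\le v_\sigma(\tilde Z_{\sigma-}),\]
which proves \eqref{ident}.

With $\sigma=0$ we get $J_1=u(p_1)$. For Player~2 there are three cases. If $\Gamma^2_0>0$, then $J_2=G_0$, and (a) gives $0\le m^1_0=S^1_0R^1_0\le R^1_0$, so that $J_1\le G_0$. If $\Gamma^2_0=0<\Gamma^1_0$, then $J_1=J_2=G_0$ by (b). If $\Gamma^1_0=\Gamma^2_0=0$, then $J_2=U^2_0=U^1_0=J_1\ge G_0$ by Step 1. In each case $J_2=\max\{u(p_1),G_0\}$.

\medskip
\emph{Step 5: the strategies.}
By \eqref{ident} and continuity, $v(\tilde Z)=\bar z\,m^1>0$ on $[0,\theta)$. If $\tilde Z_t>\beta_t$ for some $t<\theta$, then Lemma~\ref{boundary} gives $R^1_t>0$ and $\beta_tR^1_t=\bar z\,m^1_t\ge\tilde Z_tR^1_t$, which is impossible. Thus $\tilde Z\le\beta$, and hence $\tilde Z\le Z$, on $[0,\theta)$, where $Z$ is the process of Theorem~\ref{main}.

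Suppose that $\tilde Z_t<Z_t$ for some $t<\theta$, and let $s$ be the last point of $[0,t]$ in the support of $d\tilde Z$. By \eqref{contact}, $v_s(\tilde Z_s)=\tilde Z_sR^1_s$, so $\tilde Z_t=\tilde Z_s\ge\beta_s\ge Z_t$, a contradiction. So $\tilde Z=Z$ on $[0,\theta)$, and then $S^2=Q$ there by \eqref{rates}.

It remains to prove that $\theta\ge T$ under the additional hypothesis. We first show that $y^1_\theta>0$ on $\{\theta<T\}$. Where $H^1_\theta=0$, the process $H^1$ stays at $0$, and $y^1_\theta\ge(1-p_1)V_\theta>0$. Where $H^1_\theta>0$, stop at $\eta:=\inf\{t\ge\theta:H^1_t=h_t\}$. Then $A^1_\eta=A^1_\theta$ and $\E_\theta[h_\eta]=H^1_\theta>0$, so $y^1_\theta\ge(1-p_1)\E_\theta[G_\eta-h_\eta]>0$.

On $\{\theta<T\}$ we therefore have $m^1_\theta>0$ and $\theta=\zeta_2$. Now \eqref{contact} gives
\[(1-p_1)(V_\theta-H^1_\theta)=y^1_\theta\le m^1_\theta=(1-p_1)(G_\theta-H^1_\theta),\]
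which contradicts $\theta<T$.
\end{proof}

\begin{example}
Let $X^1,\dots,X^d$ be possibly correlated geometric Brownian motions with drifts smaller than $r>0$. Let $g(x)=(\max_jx_j-K)^+$, and let the consolations be capped: $h_i=\min\{g/2,c_i\}$ with $0<c_2\le c_1$. For $p_1\le p_2$ and $p_1<1$, Theorem~\ref{main} and both parts of Theorem~\ref{unique} apply. If $2c_1<g(x)<V^g(x)$, then $T>0$ and $H^1_t=c_1e^{-rt}$ for small $t$. The martingale condition of \cite{EW} fails, and by Corollary~\ref{sharp} the value of Player~1 is strictly smaller than \eqref{old} in every equilibrium.
\end{example}

\subsection{Several competitors}

Consider $N\ge2$ players with the same reward $G$ and the same consolation $H$. Player~$j$ is present with probability $q_j\in(0,1)$, independently of everything else, and ties are won by the larger index. As in Lemma~\ref{parts}, the payoff of Player~$i$ from a stopping time $\tau$ is $H_0$ plus the excess payoff $\E[\hat S^i_\tau R_\tau-\int_0^\tau S^i\,dA]$, where
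\[S^i_t:=\prod_{j\ne i}(1-q_j\Gamma^j_t),\qquad \hat S^i_t:=\prod_{j>i}(1-q_j\Gamma^j_t)\prod_{j<i}(1-q_j\Gamma^j_{t-}).\]
The boundary from Section~\ref{sec3} also solves this game. The players cease to randomise one after another, much as the firms in the price dispersion model of \cite{Mc} use nested supports.

\begin{theorem}\label{many}
This $N$-player game has a Nash equilibrium. Let $j^*$ maximise $q_j$, and put $\bar p:=1-\prod_{j\ne j^*}(1-q_j)$. If $\bar p\le b_0$, there is an equilibrium in which every player has the value $u(\bar p)$.
\end{theorem}

\begin{proof}
If $T=0$, then $b_0=0<\bar p$, and immediate stopping by all players is an equilibrium. So let $T>0$. Put
\[\ell_j:=-\log(1-q_j),\qquad \phi(\ell):=\sum_j\ell_j-\max_j\ell_j,\qquad \bar z:=e^{\phi(\ell)}=\frac1{1-\bar p}.\]

Suppose first that $\bar z\le\beta_0$, and let $Z$ be the reflected process started from $(0,\bar z)$. The function $c\mapsto\sum_j(\ell_j\wedge c)-c$ increases strictly from $0$ to $\phi(\ell)$ as $c$ goes from $0$ to the second largest $\ell_j$, and it then stays constant up to $\max_j\ell_j$. For $t<T$ let $c_t$ be the smallest non-negative solution of
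\[\sum_j(\ell_j\wedge c_t)-c_t=\log(\bar z/Z_t),\]
and for $t\ge T$ let $c_t:=\max_j\ell_j$, which solves the same equation. Define the strategies by $1-q_j\Gamma^j_t=e^{-(\ell_j\wedge c_t)}$. Then
\[S^i=D^iZ/\bar z,\qquad D^i:=e^{-(c-\ell_i)^+}.\]
The process $D^i$ is non-increasing and equals $1$ as long as $\Gamma^i<1$.

By Proposition~\ref{reflect}(a), $\hat S^i_tR_t\le S^i_{t-}R_t^+\le D^i_{t-}v_t(Z_t)/\bar z$. With $\sigma(a):=\inf\{t:D^i_t\le a\}$, and since $v\ge0$, the excess payoff from any $\tau$ is therefore at most
\[\frac1{\bar z}\int_0^1\E[L_{\tau\wedge\sigma(a)}]\,da\le\frac{v_0(\bar z)}{\bar z}.\]
Now let $\tau$ be one of the stopping times prescribed by $\Gamma^i$. Then $\tau\le T$, $D^i_{\tau-}=1$ and $v_\tau(Z_\tau)=Z_\tau R_\tau$. If $R_\tau\ne0$, then $Z$ is continuous at $\tau$, and no other player has an atom at $\tau$. This is clear for $\tau<T$. If $\tau=T$, then $i$ must be the unique maximiser of $\ell_j$, and $\Gamma^j_{T-}=1$ for $j\ne i$. So in all cases $\hat S^i_\tau R_\tau=v_\tau(Z_\tau)/\bar z$, and the bound is attained. We have an equilibrium with values $H_0+v_0(\bar z)/\bar z=u(\bar p)$.

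If $\bar z>\beta_0$, lower $\ell_N$ continuously towards $0$, then $\ell_{N-1}$, and so on, until a vector $\ell'$ with $e^{\phi(\ell')}=\beta_0$ is reached. Let $k$ be the last index that was lowered. Construct $c$ from $\ell'$ as above and put $1-q_j\Gamma^j_t=e^{-(\ell_j-\ell_j')-(\ell'_j\wedge c_t)}$. By the preceding argument, a positive stopping time gives Player~$i$ an excess payoff of at most $S^i_0v_0(\beta_0)/\beta_0=S^i_0R_0$, with equality for the positive times prescribed by $\Gamma^i$. Immediate stopping gives $\hat S^i_0R_0\ge S^i_0R_0$. It is thus optimal for the players $i>k$, who stop at once. For $i\le k$ we have $\hat S^i_0=S^i_0$, so their strategies are optimal too.
\end{proof}

\section{Games with different rewards}\label{sec5}

The common reward cannot be dispensed with in Theorem~\ref{unique}. We return to the model of \cite{EW}, in which Player~$i$ receives $e^{-rt}g_i(X_t)$ for stopping first. A player who expects to be forestalled may prefer this to happen early, while the consolation is still valuable. With different rewards, this effect can support two equilibria in which the roles of the players are exchanged.

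\begin{example}\label{counter}
Let $X$ be a Brownian motion on $[-6,6]$, absorbed at the endpoints, and let $r=0$. Let $g_2$ be the piecewise linear function through
\[(-6,0),\quad(-2,4),\quad(1,4),\quad(2,0),\quad(4,7),\quad(6,0).\]
Let $h_2=0.9\,g_2$ on $[-6,2]$ and $h_2=0$ on $[2,6]$, and put $g_1(x)=g_2(-x)$ and $h_1(x)=h_2(-x)$. Single-player values are least concave majorants. Hence $V^{g_2}(x)=5+x/2$ on $[-2,4]$, and the optimal time $\tau_{g_2}$ is the exit time from $(-2,4)$. Similarly $\tau_{g_1}$ is the exit time from $(-4,2)$. Also $V^{h_2}=3.6$ on $[-2,1]$, $V^{h_2}(2)=2.88$ and $V^{g_2}(-4)=2$.

Let $F(x,p):=(1-p)V^{g_2}(x)+pV^{h_2}(x)$. For $|x|<0.2$ and $0.65<p<0.68$ we have
\[F(x,p)>0.32\cdot4.9+0.68\cdot3.6>4,\qquad F(2,p)=6-3.12p<4,\qquad F(-4,p)\le2.\]
Fix $|x|<0.2$ and $p_1,p_2\in(0.65,0.68)$.

If Player~1 stops at once, Player~2 gets $4$ by doing the same and at most $F(x,p_2)>4$ by waiting. The latter bound is attained by $\tau_{g_2}$, which is therefore a best response.

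If Player~1 uses $\tau_{g_1}$, then Player~2 gets at most $4$ on $\{\tau\le\tau_{g_1}\}$, because $g_2\le4$ on $[-4,2]$. On $\{\tau>\tau_{g_1}\}$, the expected payoff given $\F_{\tau_{g_1}}$ is at most $F(X_{\tau_{g_1}},p_2)<4$. So immediate stopping, which pays $4$, is a best response.

The mirrored bounds hold for Player~1, who on a tie at a state $x'$ gets at most $F(-x',p_1)$. Consequently both
\[(0,\tau_{g_2})\qquad\text{and}\qquad(\tau_{g_1},0)\]
are Nash equilibria. Their values are $(4,F(x,p_2))$ and $(F(-x,p_1),4)$, and these differ in both coordinates.
\end{example}

\begin{rem}
Example~\ref{counter} satisfies all assumptions of \cite{EW} and covers an open set of triples $(x,p_1,p_2)$. In the full model, a variational problem with a unique solution can therefore at best select one pair of equilibrium values. For a common reward under \eqref{order}, Theorems~\ref{vi}, \ref{main} and \ref{unique} show that no selection is needed. We have not settled uniqueness for a common reward when \eqref{order} fails, or for more than two players.
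\end{rem}

\end{document}
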